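# The Exact Step Size Range of an Algorithm for the Split Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ma's algorithm for the split variational inequality and equilibrium problem in a Hilbert space. The transformation $\Psi$ is strongly monotone and onto, the operator is $\varsigma$-inverse strongly $\Psi$-monotone, and the bifunction satisfies the standard monotonicity and continuity conditions. Ma proved strong convergence for step sizes below $2\varsigma$. Fix the relaxation parameter $\kappa\in(0,1)$ and the resolvent parameter, and let the regularization parameters tend to zero with divergent sum. We prove that a constant step size $\mu$ gives strong convergence for every solvable problem if and only if $\mu\le 2\varsigma(1+\kappa)$. Convergence persists for slowly varying step sizes that stay away from zero and from this bound. If the step sizes and resolvent parameters may vary arbitrarily while staying away from zero, the sharp threshold drops to $2\varsigma(1+2\kappa)/(1+\kappa)$. Between the two thresholds the underlying map need not be quasi-nonexpansive, and the proof uses an energy built from the regularized gap function.

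## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $\Psi:C\to C$ and $A:C\to H$, let $\mathrm{VI}(A,\Psi)$ be the set of $u\in C$ such that
$$\langle Au,\Psi(y)-\Psi(u)\rangle\ge0\quad\text{for all }y\in C.$$
Given $\varrho:C\times C\to\mathbb R$, let $\mathrm{EP}(\varrho,C)$ be the set of $x\in C$ such that $\varrho(x,y)\ge0$ for all $y\in C$. We are concerned with the following split problem.

**Problem 1.** Find $u\in \mathrm{VI}(A,\Psi)$ such that $\Psi(u)\in\mathrm{EP}(\varrho,C)$.

Ma [1] proposed the iteration
$$\Psi(u_{n+1})=\kappa_n\Psi(u_n)+(1-\kappa_n)F_{\varpi_n}\big((1-\alpha_n)P_C(\Psi(u_n)-\mu_nAu_n)\big),\tag{1}$$
where $P_C$ is the metric projection and $F_\varpi$ is the resolvent of $\varrho$. A related scheme appears in [2]. For a $\varsigma$-inverse strongly $\Psi$-monotone operator $A$, Theorem 9 of [1] gives strong convergence when, among other conditions, $\mu_n\in(0,2\varsigma)$ and the sequences $\{\mu_n\}$ and $\{\varpi_n\}$ vary slowly. In this range, slow variation can be avoided by subsequence arguments such as Maingé's [3]. The Tikhonov forward-backward methods of [4, 5] also use steps of at most $2\varsigma$.

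Larger steps are known for relaxed forward-backward splitting, in which a *single* resolvent follows the forward step. It converges weakly for $\mu<2\varsigma(1+\kappa)$; see [6–9], and [10] for Davis–Yin splitting. For convex minimization, Salzo [11] needs only $(1-\kappa)\mu<2\varsigma$.

In (1), however, *two* backward steps follow the forward step. The closest tool is the composition theory of conically averaged operators [8, 9]. By [9, Propositions 2.2 and 2.5], the map underlying (1), with $\alpha_n=0$, is averaged when
$$\mu<2\varsigma\,\frac{1+2\kappa}{1+\kappa}.\tag{2}$$
This bound is below $3\varsigma$, and it is the best that we know to follow from earlier work.

We determine the exact range. The following results hold under the assumptions of Problem 7 below, with $\alpha_n\to0$, $\sum(1-\kappa_n)\alpha_n=\infty$, and $\mu_n,\varpi_n$ bounded away from zero.

1. The iteration converges strongly if $\limsup(\mu_n-2\varsigma(1+\kappa_n))<0$ and the part of $\mu_n$ above $2\varsigma$ has increments $o(1-\kappa_n)$ (Theorem 9). This contains Ma's theorem and allows steps arbitrarily close to $4\varsigma$.
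2. For constant $\mu$, $\varpi$ and $\kappa\in(0,1)$, it converges for every problem if and only if $\mu\le2\varsigma(1+\kappa)$, the endpoint included (Theorem 11 and Corollary 12).
3. For constant $\kappa\in(0,1)$, if $\mu_n$ and $\varpi_n$ may vary arbitrarily, the threshold in (2) is sharp (Theorems 9 and 13). Slow variation of $\mu_n$ is thus superfluous in Ma's range, but cannot be dropped between the two thresholds.
4. For bifunctions arising from fixed point problems, and constant $\mu,\varpi,\kappa$, we find a larger exact bound. It allows any step size once $\varpi$ and $1-\kappa$ are small enough (Corollary 12).

Beyond (2), the underlying map can increase the distance to the solution set. We replace this distance by an energy that contains Fukushima's regularized gap function [12]. Gap functions are familiar as Lyapunov functions of projected dynamical systems [13]. The new ingredient is the discrete inequality of Lemma 6(ii), which shows that the projection between the forward step and the resolvent costs nothing in step size.

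## 2. Basic Concepts

Let $\zeta,\varsigma>0$. In the following definitions, $x$ and $y$ range over $C$.

(i) $\Psi:C\to C$ is *$\zeta$-strongly monotone* if $\langle\Psi(x)-\Psi(y),x-y\rangle\ge\zeta\|x-y\|^2$.

(ii) $A:C\to H$ is *$\varsigma$-inverse strongly $\Psi$-monotone* if $\langle Ax-Ay,\Psi(x)-\Psi(y)\rangle\ge\varsigma\|Ax-Ay\|^2$. When $\Psi$ is the identity, we say *$\varsigma$-inverse strongly monotone*; such an operator is $1/\varsigma$-Lipschitz.

The projection $P_Cw$ is the point of $C$ characterized by
$$\langle w-P_Cw,y-P_Cw\rangle\le0\quad\text{for all }y\in C.\tag{3}$$

For $s>0$, $\kappa\in[0,1]$ and $\mu>0$, put
$$\Lambda_s(\kappa)=\frac{2\varsigma(s+\kappa)}{s+\kappa-s\kappa},\qquad c(\mu)=1-\frac{2\varsigma}{\mu}.$$
The function $\Lambda_s$ is smooth and strictly increasing from $2\varsigma$ to $2\varsigma(1+s)$. The function $c$ is strictly increasing, and
$$c(\Lambda_s(\kappa))=\frac{s\kappa}{s+\kappa}.\tag{4}$$
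The two thresholds in the introduction are
$$\Lambda_1(\kappa)=2\varsigma(1+\kappa),\qquad\Lambda_{1/2}(\kappa)=2\varsigma\,\frac{1+2\kappa}{1+\kappa}.$$

## 3. Useful Lemmas

**Lemma 2** (see [14]). *Assume that $\varrho:C\times C\to\mathbb R$ satisfies, for all $x,y,w\in C$:*

*(F1) $\varrho(x,x)=0$;*

*(F2) $\varrho(x,y)+\varrho(y,x)\le0$;*

*(F3) $\limsup_{t\downarrow0}\varrho(tw+(1-t)x,y)\le\varrho(x,y)$;*

*(F4) $\varrho(x,\cdot)$ is convex and lower semicontinuous.*

*Then for $\varpi>0$ and $w\in H$ there is a unique $z=F_\varpi w\in C$ such that*
$$\varrho(z,y)+\frac1\varpi\langle y-z,z-w\rangle\ge0\quad\text{for all }y\in C.\tag{5}$$
*The map $F_\varpi$ is firmly nonexpansive, and its fixed point set is the closed convex set $\mathrm{EP}(\varrho,C)$.*

The next notion lets us treat general and special bifunctions together. Only $\sigma=1$ is needed for the general problem.

**Definition 3.** A number $\sigma\ge1$ is *admissible* for $F_\varpi$ if, for all $w\in H$ and $q\in\mathrm{EP}(\varrho,C)$, the point $z=F_\varpi w$ satisfies
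$$2\langle w-z,z-q\rangle\ge(\sigma-1)\big(\|w-z\|-\operatorname{dist}(w,C)\big)^2.\tag{6}$$

**Lemma 4.** *(i) The value $\sigma=1$ is always admissible.*

*(ii) If $\varrho=0$, every $\sigma\ge1$ is admissible.*

*(iii) If $\varrho(x,y)=\langle x-Tx,y-x\rangle$ with $T:C\to C$ nonexpansive, then $\sigma=1+1/\varpi$ is admissible.*

*Proof.* Part (i) is firm nonexpansiveness. In (ii), $z=P_Cw$, so the right side of (6) vanishes.

In (iii), $\mathrm{EP}(\varrho,C)=\operatorname{Fix}(T)$, and (5) says that $z=P_Cm$ with $m=(w+\varpi Tz)/(1+\varpi)$. Put
$$N=(1+\varpi)(m-z)=w-z-\varpi(z-Tz).$$
Then $\langle N,z-q\rangle\ge0$ by (3). Convexity of the distance function gives $\|N\|\le\operatorname{dist}(w,C)\le\|w-z\|$. Since $2\langle z-Tz,z-q\rangle\ge\|z-Tz\|^2$, we obtain
$$2\langle w-z,z-q\rangle\ge\varpi\|z-Tz\|^2=\varpi^{-1}\|w-z-N\|^2,$$
and (6) follows. □

For the rest of this section, $B:C\to H$ is $\varsigma$-inverse strongly monotone, and $p\in C$ satisfies $\langle Bp,y-p\rangle\ge0$ for all $y\in C$. For $x\in C$ and $\mu>0$, put
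$$\begin{gathered}a(x)=Bx-Bp,\qquad v=P_C(x-\mu Bx),\qquad b=\mu a(x),\qquad r=x-v-b,\\ h=2\mu\langle Bp,v-p\rangle\ge0,\qquad \phi_\mu(x)=\|r\|^2+h.\end{gathered}\tag{7}$$
Primes denote the same quantities at a point $x'$, with the same $\mu$.

**Lemma 5.** *For $x,x'\in C$ the following hold.*

*(i) $h\le2\langle r,v-p\rangle$ and $\phi_\mu(x)\le\|x-p-b\|^2$.*

*(ii) $\phi_\mu(x')-\phi_\mu(x)\ge2\langle r,x'-x-(b'-b)\rangle$.*

*(iii) $\phi_\mu(x)=\min_{y\in C}\{\|x-y-\mu a(x)\|^2+2\mu\langle Bp,y-p\rangle\}$.*

*(iv) For each compact interval $J\subset(0,\infty)$ there is $K$, independent of $x$, such that*
$$|\phi_\mu(x)-\phi_\nu(x)|\le K|\mu-\nu|\big(\phi_\xi(x)+\|a(x)\|^2\big)\qquad(\mu,\nu,\xi\in J).$$

*Proof.* By (3), $\langle r,y-v\rangle\le\mu\langle Bp,y-v\rangle$ for all $y\in C$.

Taking $y=p$ gives the first part of (i). Hence $\phi_\mu(x)\le\|r+v-p\|^2$, which is the second part.

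Taking $y=v'$ gives $h'-h\ge2\langle r,v'-v\rangle$. Adding $\|r'\|^2-\|r\|^2\ge2\langle r,r'-r\rangle$ proves (ii).

The expression in (iii) differs from $\|y-(x-\mu Bx)\|^2$ by a term independent of $y$, so it is minimized at $v$.

Finally, inserting $y=P_C(x-\nu Bx)$ in (iii) and expanding gives
$$\phi_\mu(x)\le\phi_\nu(x)+K|\mu-\nu|\big(\phi_\nu(x)+\|a(x)\|^2\big).$$
In particular, the quantities $\phi_\nu(x)+\|a(x)\|^2$, $\nu\in J$, are uniformly comparable. Exchanging $\mu$ and $\nu$ now proves (iv). □

By (iii), $\phi_\mu(x)=\|b\|^2+2\mu\langle Bp,x-p\rangle-2\mu\operatorname{gap}_\mu(x)$, where
$$\operatorname{gap}_\mu(x)=\max_{y\in C}\Big\{\langle Bx,x-y\rangle-\frac1{2\mu}\|x-y\|^2\Big\}$$
is the regularized gap function of [12].

**Lemma 6.** *Let $x,z\in C$, $\sigma\ge1$, $\kappa\in[0,1)$ and $\lambda=1-\kappa$. Put $x'=\kappa x+\lambda z$, $c=c(\mu)$, and*
$$g=v-z,\qquad d=x-z=b+r+g,\qquad R=2\langle g,z-p\rangle-(\sigma-1)\|g\|^2.$$

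*(i) For every $\mu>0$,*
$$\frac{\|x-p\|^2-\|x'-p\|^2}{\lambda}\ge R+h+\kappa\|d\|^2+\|r\|^2+\sigma\|g\|^2-c\|b\|^2.\tag{8}$$

*(ii) Suppose that $\mu=\Lambda_\sigma(k)$ with $0\le k\le\kappa$, and let $0<\theta\le(1-k)/(12(\sigma+1))$. Define*
$$E_\mu(y)=\|y-p\|^2-k\phi_\mu(y)+(1-\theta)c\mu^2\|a(y)\|^2\qquad(y\in C),$$
*and put*
$$\tau=\sigma+k,\qquad e=g+\frac k\tau b,\qquad f=\frac{k}{\tau\lambda}(b'-b).$$
*Then $E_\mu(y)\ge(1-k)\|y-p\|^2$, and*
$$\frac{E_\mu(x)-E_\mu(x')}{\lambda}\ge R+h+(\kappa-k)\|d\|^2+\frac\theta6\big(\|r\|^2+\|e\|^2+\|f\|^2\big).\tag{9}$$

*Proof.* (i) The left side of (8) equals $2\langle d,x-p\rangle-\lambda\|d\|^2$. Inverse strong monotonicity, Lemma 5(i) and the definition of $R$ give, respectively,
$$\begin{aligned}2\langle b,x-p\rangle&\ge(1-c)\|b\|^2,\\ 2\langle r,x-p\rangle&\ge h+2\langle r,b+r\rangle,\\ 2\langle g,x-p\rangle&=R+(\sigma-1)\|g\|^2+2\langle g,d\rangle.\end{aligned}\tag{10}$$
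Add these and use the identity
$$\|b\|^2+2\langle r,b+r\rangle+2\langle g,d\rangle=\|d\|^2+\|r\|^2+\|g\|^2.$$

(ii) By (4), $c=\sigma k/\tau\ge0$, so $k-c=k^2/\tau$. Lemma 5(i) and the first line of (10) give $\phi_\mu(x)\le\|x-p\|^2+c\|b\|^2$. Since $1-\theta\ge k$, the lower bound for $E_\mu$ follows.

Put $\Delta=(b'-b)/\lambda$, so that $k\Delta=\tau f$. Lemma 5(ii) gives
$$\frac k\lambda\big(\phi_\mu(x')-\phi_\mu(x)\big)\ge-2k\langle r,d\rangle-2\tau\langle r,f\rangle.$$
We add this to (8) and use
$$k\|d\|^2-2k\langle r,d\rangle=k\|b+g\|^2-k\|r\|^2,\qquad k\|b+g\|^2+\sigma\|g\|^2-c\|b\|^2=\tau\|e\|^2.$$
For $U=\|\cdot-p\|^2-k\phi_\mu$, the result is
$$\frac{U(x)-U(x')}\lambda\ge R+h+(\kappa-k)\|d\|^2+(1-k)\|r\|^2+\tau\|e\|^2-2\tau\langle r,f\rangle.\tag{11}$$

Next, inverse strong monotonicity at the pair $x,x'$ reads $-2\langle d,\Delta\rangle\ge(1-c)\|\Delta\|^2$. Also $cb=k(d-r-e)$ and $\lambda\le1-k$. Therefore
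$$\begin{aligned}\frac c\lambda\big(\|b\|^2-\|b'\|^2\big)&=-2k\langle d-r-e,\Delta\rangle-c\lambda\|\Delta\|^2\\&\ge2\tau\langle r+e,f\rangle+\big(k(1-c)-c(1-k)\big)\|\Delta\|^2\\&=2\tau\langle r+e,f\rangle+\tau\|f\|^2.\end{aligned}\tag{12}$$
Adding $1-\theta$ times (12) to (11), we find that the left side of (9) is at least
$$R+h+(\kappa-k)\|d\|^2+(1-k)\|r\|^2+\tau\big[(1-\theta)\|e+f\|^2+\theta\|e\|^2-2\theta\langle r,f\rangle\big].$$
Now $1-\theta\ge\theta$, and
$$\|e+f\|^2+\|e\|^2\ge\tfrac13\big(\|e\|^2+\|f\|^2\big),\qquad2\langle r,f\rangle\le\tfrac16\|f\|^2+6\|r\|^2.$$
So the square bracket is at least $\frac\theta6(\|e\|^2+\|f\|^2)-6\theta\|r\|^2$. Since $\tau\ge1$ and $1-k-6\tau\theta\ge(1-k)/2\ge\theta/6$, we obtain (9). □

## 4. Main Results

We state the problem and the algorithm, prove convergence, and then show that the bounds are sharp.

**Problem 7.** Solve Problem 1 under the following assumptions:

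1. $\Psi:C\to C$ is $\zeta$-strongly monotone and onto;
2. $A:C\to H$ is $\varsigma$-inverse strongly $\Psi$-monotone;
3. $\varrho$ satisfies (F1)–(F4);
4. the solution set $\Upsilon$ is nonempty.

The map $\Psi$ is then bijective, its inverse is $1/\zeta$-Lipschitz, and $B=A\circ\Psi^{-1}$ is $\varsigma$-inverse strongly monotone. The set
$$S=\Psi(\Upsilon)=\{q\in\mathrm{EP}(\varrho,C):\langle Bq,y-q\rangle\ge0\text{ for all }y\in C\}$$
is the set of common fixed points of the nonexpansive maps $F_1$ and $P_C(I-\varsigma B)$, so it is closed and convex. Let $p$ be its element of least norm, and put $x^*=\Psi^{-1}(p)\in\Upsilon$.

**Algorithm 8** (see [1]). Choose $\mu_n,\varpi_n>0$, $\alpha_n\in[0,1]$ and $\kappa_n\in[0,1)$.

*Step 0.* Take $u_0\in C$.

*Step 1.* Compute $v_n=P_C(\Psi(u_n)-\mu_nAu_n)$.

*Step 2.* Compute $z_n=F_{\varpi_n}((1-\alpha_n)v_n)$.

*Step 3.* Define $u_{n+1}$ by $\Psi(u_{n+1})=\kappa_n\Psi(u_n)+(1-\kappa_n)z_n$.

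**Theorem 9.** *In Problem 7, assume that*

*(H1) $\alpha_n\to0$ and $\sum_n(1-\kappa_n)\alpha_n=\infty$;*

*(H2) $\liminf\mu_n>0$, $\liminf\varpi_n>0$, and $\sigma\ge1$ is admissible for every $F_{\varpi_n}$ (one may always take $\sigma=1$).*

*Put $\hat\mu_n=\max\{\mu_n,2\varsigma\}$ and $\sigma'=\sigma/(1+\sigma)$. Assume also one of the following:*

*(a) $\limsup\big(\mu_n-\Lambda_\sigma(\kappa_n)\big)<0$ and $(\hat\mu_{n+1}-\hat\mu_n)/(1-\kappa_n)\to0$;*

*(b) $\limsup\big(\mu_n-\Lambda_{\sigma'}(\kappa_n)\big)<0$.*

*Then the sequence $\{u_n\}$ generated by Algorithm 8 converges strongly to $x^*$.*

*Proof.* Put $x_n=\Psi(u_n)$, $\lambda_n=1-\kappa_n$ and $X_n=\|x_n-p\|$. It suffices to prove that $X_n\to0$.

We use the notation of (7) and Lemma 6 with $x=x_n$, $z=z_n$, $\mu=\mu_n$ and $\kappa=\kappa_n$, adding a subscript $n$. Set
$$D_n=\|a(x_n)\|^2+\|x_n-v_n\|^2+\|g_n\|^2+\langle Bp,v_n-p\rangle.$$
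For large $n$, the steps $\mu_n$ lie in a compact subset of $(0,\infty)$. Hence $D_n$ is comparable to $h_n+\|b_n\|^2+\|r_n\|^2+\|g_n\|^2$. Below, $K$ denotes a positive constant, independent of $n$, whose value may change. Further dependences are shown by subscripts.

*Part 1: the regularization term.* Using only (H1) and (H2), we show that for each $\varepsilon>0$,
$$R_n\ge\alpha_n\big(X_n^2-\varepsilon-K_\varepsilon D_n\big)\quad\text{for all large }n.\tag{13}$$

Let $w_n=(1-\alpha_n)v_n$. The nonnegative number $\|w_n-z_n\|-\operatorname{dist}(w_n,C)$ is at least $\|g_n\|-2\alpha_n\|v_n\|$. So its square is at least $\|g_n\|^2-4\alpha_n\|v_n\|\|g_n\|$, and (6) gives
$$R_n\ge\alpha_n\big(2\langle v_n,z_n-p\rangle-4(\sigma-1)\|v_n\|\|g_n\|\big).$$
Both $\|x_n-v_n\|$ and $\|g_n\|$ are at most $\sqrt{D_n}$. By Young's inequality, the factor multiplying $\alpha_n$ is therefore at least
$$2\langle x_n,x_n-p\rangle-K\sqrt{D_n}\big(\sqrt{D_n}+X_n+1\big)\ge X_n^2-s_n-\frac\varepsilon2-K_\varepsilon D_n,$$
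where
$$s_n=-\tfrac12X_n^2-2\langle p,x_n-p\rangle\le2\|p\|^2.$$
It is enough to find $\delta>0$ such that, for large $n$, $D_n\le\delta$ implies $s_n\le\varepsilon/2$. Indeed, then $s_n\le\varepsilon/2+2\|p\|^2D_n/\delta$ for all large $n$, and (13) follows.

If there is no such $\delta$, then $D_n\to0$ and $s_n>\varepsilon/2$ along a subsequence. There $X_n\le4\|p\|$, so we may assume that $x_n\rightharpoonup q\in C$. Then also $v_n\rightharpoonup q$, $z_n\rightharpoonup q$ and $z_n-w_n\to0$. We check that $q\in S$.

Since $Bx_n\to Bp$ strongly,
$$\varsigma\|Bx_n-Bq\|^2\le\langle Bx_n-Bq,x_n-q\rangle\to0,$$
and so $Bq=Bp$. Moreover, $\langle Bp,q-p\rangle=\lim\langle Bp,v_n-p\rangle=0$. Thus $\langle Bq,y-q\rangle=\langle Bp,y-p\rangle\ge0$ for all $y\in C$.

By (5) and (F2), for each $y\in C$,
$$\varrho(y,z_n)\le\varpi_n^{-1}\langle y-z_n,z_n-w_n\rangle\to0.$$
Hence $\varrho(y,q)\le0$ by (F4). For $y_t=ty+(1-t)q$ with $0<t<1$, this gives $0=\varrho(y_t,y_t)\le t\varrho(y_t,y)$. Now (F3) yields $\varrho(q,y)\ge0$.

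Thus $q\in S$. As $p=P_S0$, we get $\limsup s_n\le-2\langle p,q-p\rangle\le0$ along the subsequence. This contradiction proves (13).

*Part 2: the energy.* We construct numbers $V_n$ and a constant $c_0>0$ such that, for large $n$,
$$c_0X_n^2\le V_n\le X_n^2+KD_n,\qquad V_{n+1}\le V_n-\lambda_n(R_n+c_0D_n).\tag{14}$$

Consider the quadratic form occurring in (8),
$$Q(b,r,g)=\kappa\|b+r+g\|^2+\|r\|^2+\sigma\|g\|^2-c(\mu)\|b\|^2.$$
It is positive definite for all $(\kappa,\mu)$ in
$$\Omega=\{(\kappa,\mu):0\le\kappa\le1,\ 0<\mu<\Lambda_{\sigma'}(\kappa)\}.$$
This is clear if $c(\mu)<0$. Otherwise $\kappa>0$, and (4) gives $c(\mu)<(1/\kappa+1+1/\sigma)^{-1}$. The assertion then follows from the Cauchy–Schwarz inequality
$$\|b\|^2\le(1/\kappa+1+1/\sigma)\big(\kappa\|b+r+g\|^2+\|r\|^2+\sigma\|g\|^2\big).$$
The $3\times3$ matrix of $Q$ is continuous in $(\kappa,\mu)$, so $Q$ is uniformly positive definite on compact subsets of $\Omega$. In case (b), it follows from (8) that (14) holds with $V_n=X_n^2$.

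In case (a), choose $\eta\in(0,2\varsigma)$ such that $\eta\le\mu_n\le\Lambda_\sigma(\kappa_n)-\eta$ for large $n$. Put $\bar\mu=\Lambda_\sigma(1)-\eta$. On $[2\varsigma,\bar\mu]$, the function
$$k(\nu)=\Lambda_\sigma^{-1}(\nu)=\frac{\sigma c(\nu)}{\sigma-c(\nu)}$$
is Lipschitz and is bounded by $\bar k=k(\bar\mu)<1$. Define $E_\nu$ as in Lemma 6(ii), with $k=k(\nu)$ and the fixed value $\theta=(1-\bar k)/(12(\sigma+1))$. Set
$$V_n=E_{\hat\mu_n}(x_n).$$
The two-sided bound in (14) holds for every $c_0\le1-\bar k$. We claim that, for small enough $c_0$,
$$E_{\hat\mu_n}(x_{n+1})\le V_n-\lambda_n(R_n+2c_0D_n).\tag{15}$$

If $\mu_n\le2\varsigma$, then $E_{\hat\mu_n}=\|\cdot-p\|^2$. The pair $(\kappa_n,\mu_n)$ lies in the compact set
$$\{(\kappa,\mu):0\le\kappa\le1,\ \eta\le\mu\le\min(2\varsigma,\Lambda_\sigma(\kappa)-\eta)\}\subset\Omega,$$
so (15) follows from (8).

If $\mu_n>2\varsigma$, then $\kappa_n-k(\mu_n)$ is bounded below by a positive constant, because $\Lambda_\sigma$ is Lipschitz. Thus (9) controls $h_n$, $d_n$, $r_n$ and $e_n$. It also controls
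$$b_n=\frac{\tau_n}{\sigma}(d_n-r_n-e_n),\qquad g_n=d_n-r_n-b_n,$$
and (15) follows again.

It remains to pass from $\hat\mu_n$ to $\hat\mu_{n+1}$. Since $\|x_{n+1}-x_n\|\le2\sqrt{D_n}$, we have $\|a(x_{n+1})\|^2\le KD_n$. Lemma 5(iii) with $y=v_n$ then gives $\phi_{\mu_n}(x_{n+1})\le KD_n$. The coefficients of $E_\nu$ are Lipschitz in $\nu$, so Lemma 5(iv) with $\xi=\mu_n$ yields
$$|V_{n+1}-E_{\hat\mu_n}(x_{n+1})|\le K|\hat\mu_{n+1}-\hat\mu_n|D_n\le c_0\lambda_nD_n$$
for large $n$. Together with (15), this proves (14).

*Part 3: convergence.* Fix $\varepsilon>0$. By (13) and (14), for large $n$,
$$V_{n+1}\le V_n-\lambda_n\alpha_n(V_n-\varepsilon)-\lambda_n\big(c_0-\alpha_n(K+K_\varepsilon)\big)D_n.$$
Since $\alpha_n\to0$, eventually
$$V_{n+1}-\varepsilon\le(1-\lambda_n\alpha_n)(V_n-\varepsilon).$$
By (H1), $\limsup V_n\le\varepsilon$. Hence $V_n\to0$ and $X_n\to0$. □

**Remark 10.** The hypotheses of [1, Theorem 9] include $\mu_n<2\varsigma$ and $0<\liminf\kappa_n\le\limsup\kappa_n<1$, with $\mu_n$ and $\varpi_n$ bounded away from zero. They imply (H1), (H2) and (a) with $\sigma=1$, since $\hat\mu_n\equiv2\varsigma$. In that range we need neither the weak continuity of $\Psi$, nor $\zeta<2\varsigma$, nor an upper bound on $\varpi_n$, nor any slow variation. Case (b) is what the averagedness theory of [8, 9] leads one to expect. Case (a) goes beyond it.

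For constant parameters we can also reach the endpoint, and no further.

**Theorem 11.** *Let $\sigma\ge1$, $\kappa_n\equiv\kappa\in(0,1)$ and $\mu_n\equiv\mu>0$.*

*(i) If $\mu\le\Lambda_\sigma(\kappa)$ and (H1) and (H2) hold, then $u_n\to x^*$ strongly.*

*(ii) Let $\mu>\Lambda_\sigma(\kappa)$ and $\varpi_n\equiv\varpi>0$. There is a linear instance of Problem 7 with $C=H=\mathbb R^2$, for which $\sigma$ is admissible, such that $\|u_n\|\to\infty$ whenever $u_0\ne0$ and $\alpha_n\to0$.*

*Proof.* (i) By Theorem 9, we may assume that $\mu=\Lambda_\sigma(\kappa)$. We keep the notation of its proof and apply Lemma 6(ii) with $k=\kappa$ and a fixed $\theta$. The term $(\kappa-k)\|d\|^2$ in (9) now vanishes. We recover the missing control from several consecutive steps.

Fix $\varepsilon>0$, and put
$$Z_n=E_\mu(x_n)+\varepsilon,\qquad Y_n=h_n+\frac\theta6\big(\|r_n\|^2+\|e_n\|^2+\|f_n\|^2\big).$$
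We have $(1-\kappa)X_n^2\le E_\mu(x_n)\le X_n^2+KD_n$. After enlarging $K_\varepsilon$, (9) and (13) give, for large $n$,
$$Z_{n+1}\le Z_n-\lambda Y_n-\lambda\alpha_n\big(Z_n-2\varepsilon-K_\varepsilon D_n\big).\tag{16}$$
Lemma 5(i), the Lipschitz continuity of $B$, and the bound $\|z_n-p\|\le\|v_n-p\|+\alpha_n\|p\|$ show that
$$D_n\le K(X_n^2+\alpha_n^2)\le KZ_n$$
for large $n$. Since $Z_n\ge\varepsilon$, (16) implies $Z_{n+1}+\lambda Y_n\le(1+o(1))Z_n$.

For a fixed integer $L\ge1$, put $W_n=\sum_{j=n}^{n+L-1}Y_j$. Then, as $n\to\infty$,
$$\max_{0\le i\le L}Z_{n+i}\le(1+o(1))Z_n,\qquad Z_{n+L}+\lambda W_n\le(1+o(1))Z_n.\tag{17}$$
Because $\kappa>0$, we have the identities
$$d_j=r_j+e_j+\frac\sigma\tau b_j,\qquad b_{j+1}-b_j=\frac{\tau\lambda}\kappa f_j,\qquad x_n-x_{n+L}=\lambda\sum_{j=n}^{n+L-1}d_j.$$
They yield
$$\|b_n\|\le\frac{\tau}{\sigma\lambda L}\|x_n-x_{n+L}\|+K_L\sqrt{W_n}.$$
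By (17), $\|x_n-x_{n+L}\|^2\le KZ_n$ for large $n$, with $K$ independent of $L$. Also $D_n\le K(\|b_n\|^2+Y_n)$. Hence, for large $n$,
$$D_n\le KL^{-2}Z_n+K_LW_n.\tag{18}$$
Fix $L$ so large that $K_\varepsilon KL^{-2}\le1/4$. For each large $n$ there are two possibilities.

If $K_\varepsilon D_n\le Z_n/2$, then (16) gives
$$Z_{n+1}-4\varepsilon\le(1-\lambda\alpha_n/2)(Z_n-4\varepsilon).$$

If $K_\varepsilon D_n>Z_n/2$, then (18) gives $W_n\ge Z_n/(4K_\varepsilon K_L)$. By (17), $Z_{n+L}\le\ell Z_n$ for some $\ell<1$ independent of $n$.

As $\alpha_n\to0$, in both cases there is $m\in\{n+1,n+L\}$ with
$$Z_m-4\varepsilon\le(Z_n-4\varepsilon)\prod_{j=n}^{m-1}(1-\lambda\alpha_j/2).$$
Iterating and using $\sum\alpha_j=\infty$, we obtain $\limsup Z_n\le4\varepsilon$ along a sequence of indices with gaps at most $L$. By (17), the same holds for the whole sequence. Since $\varepsilon$ is arbitrary, $X_n\to0$.

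(ii) Identify $\mathbb R^2$ with the complex plane and take $\Psi=I$. Put $t=\kappa/(\sigma+\kappa)$ and $\gamma=(\sigma-1)/2$. For small $\delta>0$, let $A$ and $G$ be multiplication by
$$A=\frac{i\delta}{\mu+i\varsigma\delta},\qquad G=\frac{-it\delta}{\varpi(1-i\gamma t\delta)},\tag{19}$$
and let $\varrho(x,y)=\langle Gx,y-x\rangle$. Then
$$\operatorname{Re}A=\varsigma|A|^2,\qquad\operatorname{Re}(\varpi G)=\gamma|\varpi G|^2.$$
So Problem 7 applies with $\Upsilon=\{0\}$, we have $F_\varpi=(1+\varpi G)^{-1}$, and (6) holds with equality. The algorithm becomes
$$u_{n+1}=\big(\kappa+\lambda(1-\alpha_n)\omega\big)u_n,\qquad\omega=\frac{1-\mu A}{1+\varpi G}.$$
With $c=c(\mu)$, we have
$$|1-\mu A|^2=1+c|\mu A|^2,\qquad|1+\varpi G|^2=1+\sigma|\varpi G|^2,\qquad1-\omega=i(1-t)\delta+O(\delta^2).$$
Consequently,
$$\begin{aligned}|\kappa+\lambda\omega|^2&=\kappa+\lambda|\omega|^2-\kappa\lambda|1-\omega|^2\\&=1+\lambda\big(c-\sigma t^2-\kappa(1-t)^2\big)\delta^2+O(\delta^3).\end{aligned}\tag{20}$$
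The coefficient in parentheses equals $c-\sigma\kappa/(\sigma+\kappa)$, which is positive by (4). For small $\delta$, all the multipliers have positive real part, and their moduli tend to a limit greater than $1$. Hence $|u_n|\to\infty$. □

**Corollary 12.** *Let $\kappa_n\equiv\kappa\in(0,1)$, $\mu_n\equiv\mu>0$ and $\varpi_n\equiv\varpi>0$. Suppose that $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

*(i) Algorithm 8 converges strongly for all instances of Problem 7 and all initial points if and only if*
$$\mu\le2\varsigma(1+\kappa).$$

*(ii) For the instances with $\varrho(x,y)=\langle x-Tx,y-x\rangle$, where $T:C\to C$ is nonexpansive, the necessary and sufficient condition is*
$$\mu\le2\varsigma\,\frac{1+\varpi+\kappa\varpi}{1+\varpi-\kappa}.$$

*(iii) If $\varrho=0$, the algorithm converges strongly when $(1-\kappa)\mu<2\varsigma$, and it can diverge when $(1-\kappa)\mu>2\varsigma$.*

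*Proof.* For (i) and (ii), apply Theorem 11 and Lemma 4 with $\sigma=1$ and $\sigma=1+1/\varpi$, respectively. In the second case, (19) gives $\operatorname{Re}G=|G|^2/2$, so $T=1-G$ is a rotation and the example belongs to the stated class.

For (iii), note that $\Lambda_\sigma(\kappa)\to2\varsigma/(1-\kappa)$ as $\sigma\to\infty$. For divergence, take $t=0$ in (19) and (20). □

Finally, we show that for $\sigma=1$ the bound in Theorem 9(b) cannot be raised. In particular, the slow variation condition in Theorem 9(a) cannot be deleted.

**Theorem 13.** *Let $\kappa\in(0,1)$ and $\mu>2\varsigma(1+2\kappa)/(1+\kappa)$. There are an instance of Problem 7 in $\mathbb R^2$, an initial point, and parameters such that $\{u_n\}$ is unbounded and:*

1. *$\kappa_n\equiv\kappa$ and $\alpha_n=\alpha_0/(n+1)$ with $\alpha_0>0$;*
2. *$\{\mu_n\}$ is periodic with two values $\mu$ and $\mu'\in(0,\mu)$;*
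3. *$\{\varpi_n\}$ lies in a compact subset of $(0,\infty)$.*

*Proof.* In the complex plane, take $C=\{x:\operatorname{Im}x\ge0\}$ and $\Psi=I$. Let $A$ be as in (19), and let $\varrho(x,y)=\langle-ix,y-x\rangle$. Since $A$ is strongly monotone, $\Upsilon=\{0\}$. Moreover, $F_\varpi w=w/(1-i\varpi)$ whenever this point lies in $C$. Every step of the algorithm is positively homogeneous. We construct a cycle of steps that stretches a fixed ray.

Put $t=\kappa/(1+2\kappa)$, $\vartheta=(1-t)\delta$, $\lambda=1-\kappa$ and $c=c(\mu)$. By (4), $c>\kappa/(1+2\kappa)$.

Start at $x=e^{i\vartheta}$ and take one step with step size $\mu$, resolvent parameter $t\delta$, and $\alpha=0$. The point $(1-\mu A)x$ has squared modulus $1+c\delta^2+O(\delta^4)$ and argument $-t\delta+O(\delta^3)<0$. So its projection $v$ is a positive real number, and
$$v^2=1+(c-t^2)\delta^2+O(\delta^4).$$
The point $z=v/(1-it\delta)$ has argument $\arctan(t\delta)\in(0,\vartheta)$, and
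$$|z|^2=1+(c-2t^2)\delta^2+O(\delta^4),\qquad|x-z|^2=(1-2t)^2\delta^2+O(\delta^3).$$
Since $2t^2+\kappa(1-2t)^2=\kappa/(1+2\kappa)$, the new point $x'=\kappa x+\lambda z$ satisfies
$$|x'|^2=1+\lambda\Big(c-\frac\kappa{1+2\kappa}\Big)\delta^2+O(\delta^3).\tag{21}$$
Fix $\delta$ so small that $|x'|>1$ and $0<\arg x'<\vartheta<\pi/4$.

We return to the initial ray by $N$ further steps, with step size $\mu'$ and a common resolvent parameter $\varpi$. Consider first the limiting values $\mu'=0$ and $\alpha=0$. Each such step multiplies by
$$M(\varpi)=\kappa+\frac{\lambda}{1-i\varpi}=1+i\lambda\varpi+O(\varpi^2).$$
For large $N$ there is a positive $\varpi^*=O(1/N)$ such that
$$N\arg M(\varpi^*)=\vartheta-\arg x'.$$
At $\varpi^*$ the derivative of $\arg M$ is nonzero, and $|M(\varpi^*)|^N=1+O(1/N)$. Fix $N$ so that $\varpi^*<1$ and $|x'||M(\varpi^*)|^N>1$.

All points occurring in these $N$ steps lie in the open upper half-plane. Hence the endpoint of the whole cycle is given by a smooth function of $\varpi$, $\mu'$ and the $N+1$ values of $\alpha$, near $\varpi=\varpi^*$, $\mu'=0$, $\alpha=0$.

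By the implicit function theorem, there are $\ell>1$, $\mu'\in(0,\mu)$ and $\alpha_0\in(0,1)$ with the following property. For any $N+1$ values of $\alpha$ in $[0,\alpha_0]$, some $\varpi\in[\varpi^*/2,2\varpi^*]$ makes the cycle map $e^{i\vartheta}$ to a point of the same ray with modulus at least $\ell$.

Take $u_0=e^{i\vartheta}$ and $\alpha_n=\alpha_0/(n+1)$, and choose $\varpi$ in this way in each cycle. By homogeneity, $|u_{j(N+1)}|\ge\ell^j$ for all $j$. □

Formula (21) also shows that above the bound (2) the unregularized map need not be quasi-nonexpansive, although its unique solution attracts the algorithm for all constant steps up to $2\varsigma(1+\kappa)$.
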